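\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\qed{\hfill\vrule height5pt width5pt depth0pt}
\def\one #1{1_{\{#1\}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proof}{\noindent {\bf Proof:\ }}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}
\title{Local times of storage processes with switched or modulated L\'evy input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage process is fed by finitely many real L\'evy inputs with exponents $\psi_k$, one at a time, according to a predictable rule. We show that it has a local time (a path-wise occupation density) under every such rule if and only if each input has one and the functions $|1-\psi_k|$ are comparable. Nothing is assumed about the L\'evy measures or the dependence between the inputs. We also give exact criteria for the time during which one given input is on, with or without an arbitrary adapted term of finite variation. For inputs in $\R^d$, without that term, we determine when no time is spent in any fixed null set. Finally, when the input has unbounded variation and no negative jumps, we allow any bounded predictable integrand and identify the nonnegative values of the integrand at which a local time is guaranteed.
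\end{abstract}

\section{Introduction}

In \cite{kb} the martingale of \cite{kw} is extended to storage processes of the form
\begin{equation}\label{Z}
Z(t)=\sum_{k=1}^K\int_{(0,t]}I_k(s)\,dX_k(s)+Y(t),
\end{equation}
where $X$ is a L\'evy process and $Y$ is adapted and of finite variation. The martingale is shown there to be square integrable whatever $Y$ is. In \cite{kb} and its sequel \cite{bk} this is used with the transform variable fixed and time tending to infinity. However, the martingale contains the Fourier transform of the occupation measure of $Z$. If time is fixed and the transform variable tends to infinity, the same bound bears on another question: does the time spent at the various levels have a density? Such a density, a local time, is what level crossing arguments work with, and its existence implies that any stationary distribution has a density too.

Two cases are classical. For a single L\'evy process there is the criterion of Hawkes \cite{hawkes}. For a semimartingale, the occupation formula of Meyer (\cite{protter}, Section~IV.7) covers the time during which a Brownian component is present, and says nothing about the remaining time. Sufficient conditions for purely discontinuous martingales and for stable-like Markov processes are given by Bass \cite{bass84,bass88}. More is known about the {\em expected} occupation measure, through estimates of the kind introduced by Krylov \cite{krylov}. For a L\'evy process with a drift see \cite{ttw,kurenok,cmp}, for a drift of finite variation see \cite{bg}, and for recent work on jump kernels comparable to a stable one see \cite{kinetic}. All of these give sufficient conditions. We know of no earlier necessary and sufficient condition for (\ref{Z}), even when $Y=0$ and $I$ merely switches between two inputs.

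Our first goal is such a condition for switching among finitely many arbitrary inputs. The switching rule is only required to be predictable. This is the natural class, since even a threshold rule may switch infinitely often in a bounded interval. The answer (Theorem~\ref{main} and Corollary~\ref{all}) involves only the exponents of the separate inputs. The obstacle is that a general exponent has no smoothness, so that only $L^2$ estimates are at hand, while a change of input is not a small perturbation in $L^2$. We overcome it by rescheduling. One input is run without interruption, and the work of the others waits in a queue that is served slowly. The new process {\em is} a small perturbation of a L\'evy process, and it agrees with the old one whenever the queue is empty. The method also applies to inputs in $\R^d$ (Theorem~\ref{multi}).

Our second goal is to allow $I$ a continuum of values. For general input we obtain only a sufficient condition (Theorem~\ref{general}). It becomes exact, for nonnegative values of $I$, when $X$ has unbounded variation and no negative jumps (Theorem~\ref{positive}). For instance, if $X$ is any one-dimensional process of this kind, then $\int I\,dX+Y$ has a local time on $\{I\ne0\}$ for all bounded predictable $I$ and all $Y$, just as when $X$ is a Brownian motion.

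Section~\ref{sec:mart} recalls the martingale. The rescheduling is carried out in Section~\ref{sec:resched}, and Section~\ref{sec:nec} supplies the converses and states the criteria. General integrands are treated in Section~\ref{sec:general} and input with no negative jumps in Section~\ref{sec:positive}. Readers who only wish to apply the results need the three conditions at the start of Section~\ref{sec:resched}, together with Theorems~\ref{main} and~\ref{positive}. We study existence only and make no claim about continuity of the local times.

\section{The martingale and its variance}\label{sec:mart}

Throughout, $X=(X_1,\ldots,X_K)$ is a L\'evy process with respect to a filtration $(\F_t)$ satisfying the usual conditions, and $Ee^{i\beta^TX(t)}=e^{t\psi(\beta)}$. The exponent of $X_k$ is $\psi_k$. Since $\re\psi\le0$, we have $|1-\psi|\ge\max(1,|\psi|)$. A {\em regulator} is an adapted c\`adl\`ag process $Y$ of finite variation on bounded intervals. Its continuous part is $Y^c$, and $Y'$ is its derivative, which exists almost everywhere. Lebesgue measure is denoted by $\Leb$, and {\em null set} refers to it. For a finite signed measure $m$, $\|m\|$ is its total variation and $\hat m(\alpha)=\int e^{i\alpha z}m(dz)$.

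We say that $Z$ {\em has a local time on} a random set of times $G$ if, almost surely (a.s.), the measure
\[
N\mapsto\Leb\{t\in G:\ Z(t)\in N\}
\]
is absolutely continuous. The exceptional event may not depend on $N$. If $G$ is not mentioned, it is $[0,\infty)$. The theorem of Hawkes (\cite{hawkes}; \cite{bertoin}, Theorem~V.1) states that $X_k$ has a local time if
\begin{equation}\label{hawkes}
\int_\R\re\frac1{1-\psi_k(\alpha)}\,d\alpha=\int_\R\frac{1-\re\psi_k(\alpha)}{|1-\psi_k(\alpha)|^2}\,d\alpha<\infty,
\end{equation}
and that otherwise its occupation measure on every interval is a.s. singular.

For a bounded predictable $\R^K$-valued process $H$,
\begin{equation}\label{expmart}
\exp\left(i\int_{(0,t]}H(s)^TdX(s)-\int_0^t\psi(H(s))\,ds\right)
\end{equation}
is a martingale. This is Lemma~1 of \cite{kb} when $H$ is the left limit of a c\`adl\`ag process. In general It\^o's formula shows that (\ref{expmart}) is a local martingale, and it is bounded on bounded intervals. We need the martingale of \cite{kb,kw} in the following form, which applies in any filtration satisfying the usual conditions.

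\begin{Lemma}\label{KW}
Let $Z$ be adapted and c\`adl\`ag, $Y$ a regulator, $\alpha\in\R$, and $\chi$ a bounded progressively measurable process with $\re\chi\le0$. Assume that $\mathcal E(t)=\exp(i\alpha(Z(t)-Y(t))-\int_0^t\chi(s)ds)$ is a martingale. Then
\begin{align}
M(t)={}&\int_0^t\chi(s)e^{i\alpha Z(s)}ds+e^{i\alpha Z(0)}-e^{i\alpha Z(t)}\nonumber\\
&+i\alpha\int_0^te^{i\alpha Z(s)}dY^c(s)+\sum_{0<s\le t}e^{i\alpha Z(s)}\left(1-e^{-i\alpha\Delta Y(s)}\right)\label{M}
\end{align}
is a square integrable martingale with $\langle M,\overline M\rangle(t)=-2\int_0^t\re\chi(s)\,ds$.
\end{Lemma}

\proof
Write $e^{i\alpha Z}=\mathcal E\mathcal D$, where $\mathcal D(t)=\exp(i\alpha Y(t)+\int_0^t\chi(s)ds)$ has finite variation. Integration by parts gives $M(t)=-\int_{(0,t]}\mathcal D(s-)\,d\mathcal E(s)$. The process $|\mathcal E|^2=|\mathcal D|^{-2}$ is continuous and nondecreasing, so $\langle\mathcal E,\overline{\mathcal E}\rangle=|\mathcal E|^2-1$. Hence $d\langle M,\overline M\rangle=|\mathcal D|^2d|\mathcal E|^2=-2\re\chi\,ds$.\qed

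\section{Switching can be rescheduled so that one input prevails}\label{sec:resched}

A {\em switching rule} is a predictable process $J$ with values in $\{1,\ldots,K\}$. In this section and the next,
\begin{equation}\label{ZJ}
Z(t)=\sum_{k=1}^K\int_{(0,t]}\one{J(s)=k}\,dX_k(s)+Y(t).
\end{equation}
This includes (\ref{Z}) whenever $I$ takes finitely many values $a_1,a_2,\ldots$, since the processes $a_j^TX$ may be taken as the inputs.

We single out the first input. In the following conditions $c$ is a real number, and each inequality is to hold for some finite $C$ and all $\alpha$.
\begin{gather}
\sum_{k=1}^K|\psi_k(\alpha)|\le C\,|1-\psi_1(\alpha)|,\tag{D}\\
|\alpha|+\sum_{k=1}^K|\psi_k(\alpha)|\le C\,|1-\psi_1(\alpha)-ic\alpha|,\tag{D$_c$}\\
\sum_{k=1}^K\int_\R\frac{1-\re\psi_k(\alpha)}{|1-\psi_1(\alpha)|^2}\,d\alpha<\infty.\tag{H}
\end{gather}

It is enough to consider bounded time intervals, so in this section we assume that $J=1$ after some deterministic time. Let $A_k(t)=\int_0^t\one{J(s)=k}ds$ and
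\[
U(t)=\int_{(0,t]}\one{J(s)=1}\,dX_1(s),\qquad V(t)=\sum_{k\ge2}\int_{(0,t]}\one{J(s)=k}\,dX_k(s).
\]
The stopping times $\sigma(s)=\inf\{t:A_1(t)>s\}$ are bounded, and $\xi(s)=U(\sigma(s))$ is the first input on its own clock. The next lemma allows $\xi$ to run ahead of everything else. It is related to Knight's theorem \cite{knight} and to the view of a switching rule as an increasing path in a multiparameter time set \cite{mandelbaum}.

\begin{Lemma}\label{ahead}
The process $\xi$ is a L\'evy process with exponent $\psi_1$, independent of $\F_0$. Let $\tau(s)$, $s\ge0$, be finite stopping times, continuous and nondecreasing in $s$, with $A_1(\tau(s))\le s$. Then for every $\alpha$
\begin{equation}\label{newmart}
\exp\Big(i\alpha\big(\xi(s)+V(\tau(s))\big)-s\psi_1(\alpha)-\sum_{k\ge2}A_k(\tau(s))\psi_k(\alpha)\Big)
\end{equation}
is a martingale with respect to the filtration $(\G_s)$ generated by $\F_{\tau(s)}$ and $\{\xi(u):u\le s\}$, and with respect to its usual augmentation.
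\end{Lemma}

\proof
By (\ref{expmart}) and optional stopping, $\Xi(s)=\exp(i\alpha\xi(s)-s\psi_1(\alpha))$ is an $(\F_{\sigma(s)})$-martingale with mean one for every $\alpha$. This proves the first statement. Also by (\ref{expmart}),
\[
W(t)=\exp\Big(i\alpha V(t)-\sum_{k\ge2}A_k(t)\psi_k(\alpha)\Big)
\]
is a bounded $(\F_t)$-martingale. Let $\F^\xi$ be generated by the whole path of $\xi$. We claim that for finite stopping times $\rho\le\rho'$,
\begin{equation}\label{orth}
E\big[W(\rho')-W(\rho)\,\big|\,\F_\rho\vee\F^\xi\big]=0.
\end{equation}

Take $0=s_0<\cdots<s_n$ and real $\beta_1,\ldots,\beta_n$. Let $\Lambda$ be the martingale (\ref{expmart}) whose integrand has first coordinate
\[
\one{J(t)=1}\sum_{j=1}^n\beta_j\one{\sigma(s_{j-1})<t\le\sigma(s_j)}
\]
and all other coordinates zero. It is bounded, and $\Lambda(\infty)$ is a nonzero constant times $\exp(i\sum_j\beta_j(\xi(s_j)-\xi(s_{j-1})))$. The integrands defining $\Lambda$ and $W$ are never nonzero at the same time. Therefore $\Lambda W$ is again of the form (\ref{expmart}), whatever the joint law of the inputs, and is a bounded martingale. It follows that
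\[
E[\Lambda(\infty)(W(\rho')-W(\rho))\,|\,\F_\rho]=E[\Lambda(\rho')W(\rho')\,|\,\F_\rho]-\Lambda(\rho)W(\rho)=0.
\]
The variables $\Lambda(\infty)$ span a dense subspace of $L^2(\F^\xi)$, which gives (\ref{orth}).

The process (\ref{newmart}) is $\Xi(s)W(\tau(s))$, and its increment from $s$ to $s'$ is
\[
\Xi(s')\big(W(\tau(s'))-W(\tau(s))\big)+W(\tau(s))\big(\Xi(s')-\Xi(s)\big).
\]
By (\ref{orth}) the first term has conditional mean zero given $\F_{\tau(s)}\vee\F^\xi$. Since $\tau(s)\le\sigma(s)$, the second has conditional mean zero given $\F_{\sigma(s)}$. Both $\sigma$-fields contain $\G_s$. Finally, (\ref{newmart}) is right continuous and bounded on bounded intervals, so it remains a martingale after augmentation.\qed

\begin{Lemma}\label{suff}
Assume {\rm(H)}. Assume also either that {\rm(D)} holds and $Y$ is constant in time, or that {\rm(D$_c$)} holds for every $c\in\R$. Then $Z$ has a local time on $\{t:J(t)=1\}$.
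\end{Lemma}

\proof
Fix $c$, with $c=0$ in the first case. Let $C\ge1$ be a constant in (D) or (D$_c$), respectively, and put $\eta=1/(2KC)$ and $q(\alpha)=1-\psi_1(\alpha)-ic\alpha$. In both cases $|1-\psi_1|$ is at most a constant times $|q|$, so (H) also holds with $|q|^2$ in the denominator.

\medskip\noindent{\em Step 1: the rescheduled process.}
Let $B=\sum_{k\ge2}A_k$ and
\begin{equation}\label{S}
R(t)=\frac{A_1(t)}2-\frac{B(t)}\eta,\qquad S(t)=A_1(t)+\max_{v\le t}R(v)-R(t).
\end{equation}
Here $S-A_1$ is the content of the queue mentioned in the introduction. As $S(t)=A_1(t)/2+B(t)/\eta+\max_{v\le t}R(v)$, for $v\le t$ we have
\begin{equation}\label{incr}
S(t)-S(v)\ge\frac{A_1(t)-A_1(v)}2+\frac{B(t)-B(v)}\eta .
\end{equation}
Thus $S$ is adapted, continuous, strictly increasing and unbounded, with $S(0)=0$ and $S\ge A_1$. Its inverse $\tau$ satisfies the assumptions of Lemma~\ref{ahead}. By (\ref{incr}), for $k\ge2$ we may write $A_k(\tau(s))=\int_0^sr_k(u)du$ with $r_k$ progressively measurable for $(\G_s)$ and $0\le r_k\le\eta$.

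Next let $Y-cA_1=Y(0)+Y_+-Y_-$ be the Jordan decomposition, and set
\[
w_\pm(s)=\inf_{0\le u\le s}\big\{Y_\pm(\tau(u))+\eta(s-u)\big\},\qquad w=w_+-w_- .
\]
The processes $w_\pm$ are $(\G_s)$-adapted, nondecreasing and Lipschitz with constant $\eta$, so $|w'|\le\eta$. In the first case $w=0$. Define
\begin{equation}\label{Zstar}
Z^*(s)=\xi(s)+V(\tau(s))+Y(0)+cs+w(s).
\end{equation}

\medskip\noindent{\em Step 2: $Z^*$ has a local time.}
Let $m$, $m_k$ and $m_*$ be the images under $Z^*$ of $e^{-s}ds$, $e^{-s}r_k(s)ds$ and $e^{-s}w'(s)ds$. By Lemma~\ref{ahead}, Lemma~\ref{KW} applies to $Z^*$ with $\chi=\psi_1+\sum_{k\ge2}r_k\psi_k$ and regulator $Y(0)+cs+w(s)$. Integrating $e^{-s}$ against the resulting martingale gives
\begin{equation}\label{F}
F(\alpha):=q\,\hat m-\sum_{k\ge2}\psi_k\,\hat m_k-i\alpha\,\hat m_*=e^{i\alpha Z^*(0)}-\int_{(0,\infty)}e^{-s}dM(s).
\end{equation}
Hence $E|F(\alpha)|^2\le1-\sum_k\re\psi_k(\alpha)$. By (H) and Fubini's theorem, $F/q$ is a.s. the Fourier transform of some $h\in L^2(\R)$.

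Let $\gamma$ be a centered normal density. Then $m*\gamma\in L^2$, and $|m_k*\gamma|$ and $|m_**\gamma|$ are at most $\eta\,m*\gamma$. Divide (\ref{F}) by $q$ and multiply by $\hat\gamma$. The ratios $\psi_k/q$ are bounded by $C$, and so is $\alpha/q$ in the second case, while in the first $m_*=0$. By Plancherel's theorem,
\begin{equation}\label{absorb}
\|m*\gamma\|_2\le\|h\|_2+KC\eta\,\|m*\gamma\|_2,
\end{equation}
so $\|m*\gamma\|_2\le2\|h\|_2$. Letting the variance of $\gamma$ tend to zero shows that $m$ has a density in $L^2$.

\medskip\noindent{\em Step 3: return to $Z$.}
Call $t$ {\em good} if $A_1'(t)=1$ and, with $\tilde B=B+Y_++Y_-$,
\begin{equation}\label{good}
\tilde B(t)-\tilde B(v)\le\frac\eta2\big(A_1(t)-A_1(v)\big)\qquad\text{for all }v\in[0,t].
\end{equation}
Let $t$ be good and $s=A_1(t)$. Since $A_1'(t)=1$, we have $\sigma(s)=t$ and $\xi(s)=U(t)$. By (\ref{good}), $R(t)=\max_{v\le t}R(v)$, so $S(t)=s$ and $\tau(s)=t$. By (\ref{good}) and (\ref{incr}), $Y_\pm(t)-Y_\pm(\tau(u))\le\eta(s-u)$ for $u\le s$, so $w_\pm(s)=Y_\pm(t)$. Altogether $Z^*(A_1(t))=Z(t)$. Thus for all Borel sets $N$,
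\begin{equation}\label{compare}
\Leb\{t\text{ good}:Z(t)\in N\}\le\int_0^\infty1_N(Z^*(A_1(t)))\,dA_1(t)=\int_0^\infty1_N(Z^*(s))\,ds,
\end{equation}
and $Z$ has a local time on the set of good times.

Now repeat the construction starting from each rational time $r$, with $Z(r)$ in the role of $Y(0)$. For almost every $t$ with $J(t)=1$ we have $A_1'(t)=1$ and $\tilde B'(t)=|Y'(t)-c|$. If this last number is less than $\eta/2$, then $t$ is good for every starting time $r<t$ close enough to $t$. This finishes the first case. In the second, $\eta=\eta_c$ depends on $c$, and countably many of the intervals $(c-\eta_c/2,c+\eta_c/2)$ cover $\R$. So almost all of $\{t:J(t)=1\}$ is covered by countably many sets on which $Z$ has a local time.\qed

\begin{Remark}\rm
Obtaining local times from Plancherel's theorem goes back to Berman \cite{berman}, and absorbing a small perturbation as in (\ref{absorb}) is standard for drifts (e.g., \cite{ttw,kurenok}). Steps~1 and~3 are what make the perturbation small. They serve the purpose of a Calder\'on--Zygmund decomposition, carried out in time rather than in space.
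\end{Remark}

\section{The conditions are also necessary}\label{sec:nec}

If one input is much faster than another at some high frequencies, then short bursts of the fast one can hold the slow one in a set of Cantor type. For a two-dimensional L\'evy process $(X_a,X_b)$ with marginal exponents $\psi_a,\psi_b$, and a predictable set $D$, write
\[
Z_D(t)=\int_{(0,t]}1_{D^c}(s)\,dX_a(s)+\int_{(0,t]}1_D(s)\,dX_b(s).
\]
By the L\'evy--It\^o decomposition, $Z_{D'}\to Z_D$ uniformly on $[0,1]$ in probability when $E\Leb((D'\triangle D)\cap[0,1])\to0$.

\begin{Lemma}\label{trap}
Assume that $|\psi_b|/|1-\psi_a|$ is unbounded. For every $\varepsilon>0$ there are a predictable set $D$ and a deterministic closed null set $N$ with
\[
E\Leb\{t\le1:\ t\notin D,\ Z_D(t)\in N\}\ge1-3\varepsilon .
\]
\end{Lemma}

\proof
Let $\alpha$ run through a sequence along which the ratio tends to infinity. Then $|\alpha|\to\infty$, and we can choose $h=h(\alpha)$, the reciprocal of an integer, so that $h|1-\psi_a(\alpha)|\to0$ and $h|\psi_b(\alpha)|\to\infty$. In particular $h\to0$. Let $T$ be uniform on $(0,1]$ and independent of everything else.

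Fix a predictable set $D\subset(0,1]$ that is a finite union of random intervals. We enlarge it to a set $D'$, working through the cells $(jh,(j+1)h]$ from left to right. In each cell we add the interval $(jh,\rho_j]$, where $\rho_j$ is the first $t\ge jh$ at which
\[
\cos\big(\alpha(Z_{D'}(jh)+X_b(t)-X_b(jh))\big)\ge-\tfrac12,
\]
or the end of the cell if that comes first. The generator of $X_b$ maps the function $\re(e^{i\alpha z}/\psi_b(\alpha))$ to $\cos\alpha z$, so Dynkin's formula gives $E(\rho_j-jh)\le4/|\psi_b(\alpha)|$. Hence
\begin{equation}\label{small}
E\Leb(D'\setminus D)\to0,\qquad Z_{D'}(T)-Z_D(T)\to0\ \text{ in probability.}
\end{equation}

Let $\rho$ be the time $\rho_j$ of the cell containing $T$. With probability tending to one, $T>\rho$ and this cell either lies in $D$ or is disjoint from it. In the latter case $\cos(\alpha Z_{D'}(\rho))\ge-\frac12$ and $Z_{D'}(T)=Z_{D'}(\rho)+X_a(T)-X_a(\rho)$. By the strong Markov property,
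\[
E\big[1-\cos(\alpha(X_a(T)-X_a(\rho)));\,T>\rho\big]\le h|\psi_a(\alpha)|\to0 .
\]
Therefore
\begin{equation}\label{phase}
P\big(T\notin D,\ \cos(\alpha Z_{D'}(T))<-\tfrac34\big)\to0.
\end{equation}

Start from $D_0=\emptyset$. By (\ref{small}) and (\ref{phase}) we can choose successively $\alpha_n$ with $|\alpha_n|\ge n$ and sets $D_n\supset D_{n-1}$ so that each of the following events has probability at most $\varepsilon2^{-n}$:
\begin{gather*}
\{T\in D_n\setminus D_{n-1}\},\qquad\{T\notin D_{n-1},\ \cos(\alpha_nZ_{D_n}(T))<-\tfrac34\},\\
\big\{|\alpha_j|\,|Z_{D_n}(T)-Z_{D_{n-1}}(T)|>2^{-n}/8\ \text{ for some }j<n\big\}.
\end{gather*}
Let $D=\bigcup_nD_n$, so that $Z_{D_n}(T)\to Z_D(T)$ in probability. With probability at least $1-3\varepsilon$ none of these events occurs. Then $T\notin D$ and $Z_D(T)$ belongs to
\[
N=\{z:\ \cos(\alpha_nz)\ge-\tfrac78\ \text{ for all }n\}.
\]
The function $f(y)=\max(0,-\frac78-\cos y)$ is periodic with positive mean $\bar f$. For a bounded Borel set $N_0\subset N$, the Riemann--Lebesgue lemma gives $0=\int_{N_0}f(\alpha_nz)dz\to\bar f\,\Leb(N_0)$. So $N$ is null.\qed

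\begin{Lemma}\label{baire}
If {\rm(D)} holds and {\rm(H)} fails, there is a deterministic switching rule for which, with $Y=0$, $Z$ does not have a local time on $\{J=1\}$.
\end{Lemma}

\proof
Suppose that the $k$th integral in (H) diverges. For $0<\eta<1$ put $\psi^\eta=(1-\eta)\psi_1+\eta\psi_k$. Then $1-\re\psi^\eta\ge\eta(1-\re\psi_k)$, while $|1-\psi^\eta|\le(1+C)|1-\psi_1|$ by (D). So $\psi^\eta$ violates (\ref{hawkes}), and a L\'evy process with this exponent has singular occupation measures.

Let $\xi_1,\xi_2$ be independent L\'evy processes with exponents $\psi_1,\psi_k$. For a function $g$ on $[0,1]$ that is nondecreasing and Lipschitz with constant one, with $g(0)=0$, let $m_g$ be the occupation measure of $\xi_1(t-g(t))+\xi_2(g(t))$ over $[0,1]$. If $g_j\to g$ uniformly, then $m_{g_j}\to m_g$ weakly in probability, by stochastic continuity. Let $\mathcal U_n$ be the set of probability measures that give mass greater than $\frac12$ to some open set of Lebesgue measure less than $1/n$. It is weakly open, so
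\[
\mathcal O_n=\{g:\ P(m_g\in\mathcal U_n)>1-2^{-n}\}
\]
is open for the uniform distance.

The Borel sets $D\subset[0,1]$ with $\Leb(D)\le\frac14$, modulo null sets, form a complete space under the metric $\Leb(D\triangle D')$. Put $g_D(t)=\Leb(D\cap[0,t])$. The set $\{D:g_D\in\mathcal O_n\}$ is open, and we claim that it is dense. Let $D_0$ be a finite union of intervals and let $0<\eta<\frac14-\Leb(D_0)$. Let $g$ have slope $1$ on $D_0$ and slope $\eta$ elsewhere. By the first paragraph, the singular part of $m_g$ a.s. has mass at least $\frac34$, so $g\in\mathcal O_n$. Now add to $D_0$ the initial fraction $\eta$ of each of $j$ equal cells of $[0,1]$. The resulting set $D$ is within distance $\eta$ of $D_0$, and $g_D\to g$ uniformly as $j\to\infty$. This proves the claim.

By Baire's theorem, some $D$ has $g_D\in\mathcal O_n$ for all $n$. By the Borel--Cantelli lemma, the singular part of $m_{g_D}$ a.s. has mass at least $\frac12$. Take $J=k$ on $D$ and $J=1$ elsewhere. The occupation measure of $Z$ over $[0,1]$ has the law of $m_{g_D}$, and the times in $D$ account for mass at most $\frac14$.\qed

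\begin{Theorem}\label{main}
Let $Z$ be given by {\rm(\ref{ZJ})}, where $X$ is any $K$-dimensional L\'evy process.
\begin{itemize}
\item[\rm(a)] With $Y=0$, $Z$ has a local time on $\{J=1\}$ for every switching rule $J$ if and only if {\rm(D)} and {\rm(H)} hold.
\item[\rm(b)] $Z$ has a local time on $\{J=1\}$ for every switching rule $J$ and every regulator $Y$ if and only if {\rm(H)} holds and {\rm(D$_c$)} holds for every $c\in\R$.
\end{itemize}
\end{Theorem}

\proof
Sufficiency is Lemma~\ref{suff}. If (D) fails, apply Lemma~\ref{trap} with $X_a=X_1$ and $X_b=X_k$ for a suitable $k$. If (D$_c$) fails, take $X_a(t)=X_1(t)+ct$. Either $|\psi_k|/|1-\psi_a|$ is unbounded for some $k$, and we take $X_b=X_k$, or $|\alpha|/|1-\psi_a(\alpha)|$ is unbounded, and we take $X_b(t)=X_a(t)+t$. In both cases Lemma~\ref{trap} applies, and $Z_D$ has the form (\ref{ZJ}) with $Y$ Lipschitz and $J=1$ off $D$. Finally, (D$_0$) implies (D), so in both parts the necessity of (H) follows from Lemma~\ref{baire}.\qed

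\begin{Corollary}\label{all}
With $Y=0$, $Z$ has a local time for every switching rule if and only if each $X_k$ has a local time and
\begin{equation}\label{comparable}
\sup_\alpha\frac{|1-\psi_j(\alpha)|}{|1-\psi_k(\alpha)|}<\infty\qquad\text{for all }j,k .
\end{equation}
It has one for every switching rule and every regulator if and only if, in addition, $\liminf_{\alpha\to\infty}|\psi_k(\alpha)+ic\alpha|/\alpha>0$ for all $k$ and all $c\in\R$.
\end{Corollary}

\proof
Apply Theorem~\ref{main} with each input in the role of the first. The $K$ conditions (D) amount to (\ref{comparable}), and under (\ref{comparable}) condition (H) says that (\ref{hawkes}) holds for all $k$. The additional condition is equivalent to $|\alpha|\le C|1-\psi_k(\alpha)-ic\alpha|$. This is part of (D$_c$), and together with (\ref{comparable}) it implies the rest.\qed

\begin{Remark}\rm
The criteria do not involve the joint law of the inputs, although $J$ and $Y$ may use it; compare the end of Section~2 of \cite{kb}. Here are some special cases. If $X_1$ has a Brownian component, all the conditions hold whatever the other inputs are, in agreement with Meyer's formula. Nondegenerate stable inputs with a common index in $(1,2)$ and arbitrary skewness and drift always produce a local time. If their indices differ, some rule destroys it, although each input has one. If $X_1(t)=t$, then (D) and (H) hold exactly when all the inputs have bounded variation.
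\end{Remark}

For a network of stores the inputs take values in $\R^d$, and the relevant object is the expected occupation measure. Lemmas~\ref{KW}, \ref{ahead} and~\ref{trap} and their proofs are unchanged if $\alpha z$ is read as an inner product.

\begin{Theorem}\label{multi}
Let $X_1,\ldots,X_K$ take values in $\R^d$ and be jointly L\'evy, and let $Y=0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] For every switching rule $J$ and every deterministic null set $N\subset\R^d$, a.s. $\Leb\{t:J(t)=1,\ Z(t)\in N\}=0$.
\item[\rm(ii)] The measure $\int_0^\infty e^{-t}P(X_1(t)\in\cdot\,)\,dt$ is absolutely continuous and {\rm(D)} holds on $\R^d$.
\end{itemize}
\end{Theorem}

\proof
That (i) implies (ii) follows from the rule $J\equiv1$ and from Lemma~\ref{trap}. For the converse we follow the first case of Lemma~\ref{suff}, but start with a nonempty queue. As there, we allow an $\F_0$-measurable initial value $Y(0)$. Adjoin to $\F_0$ an exponential variable $\zeta_0$ independent of everything else, and let $\zeta=\zeta_0/n$ for a positive integer $n$. In (\ref{S}) replace $\max_{v\le t}R(v)$ by its maximum with $\zeta$. Then (\ref{incr}) still holds and $S(0)=\zeta$. Let $\tau=0$ on $[0,\zeta]$ and $\tau=S^{-1}$ afterwards. Lemma~\ref{ahead} applies, and we define $Z^*$ by (\ref{Zstar}) with $c=0$ and $w=0$.

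The variable $Z^*(\zeta)=Y(0)+\xi(\zeta)$ has a density $p$, by (ii) and the independence of $Y(0)$, $\xi$ and $\zeta$. Fix $\ell>0$. Write (\ref{F}) for the process $Z^*(\zeta+\cdot)$, multiply by the indicator of $\{p(Z^*(\zeta))\le\ell\}$ and take expectations. The martingale term vanishes, and we obtain
\[
(1-\psi_1)\hat\mu-\sum_{k\ge2}\psi_k\hat\mu_k=\widehat{p\one{p\le\ell}},
\]
where $\mu$ and $\mu_k$ are the means of $m$ and $m_k$ on that event. The right side is in $L^2$ and $0\le\mu_k\le\eta\mu$. So the argument of (\ref{absorb}) shows that $\mu$ has a density. Letting $\ell\to\infty$, we see that a.s. $Z^*$ spends no time in $N$ after $\zeta$.

If $t$ is good and $R(t)\ge\zeta$, then $S(t)=A_1(t)\ge\zeta$ and $Z(t)=Z^*(A_1(t))$. As in (\ref{compare}), the times of this kind with $Z(t)\in N$ form a null set. For almost every $t$ with $J(t)=1$ we have $R'(t)=\frac12$. Such a time is therefore of this kind for a suitable rational starting time and all large $n$, which proves (i).\qed

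\section{Integrands with a continuum of values}\label{sec:general}

We return to (\ref{Z}), with $I$ predictable and taking values in a cube $\Q=[-L,L]^K$, $L\ge1$. Rescheduling is no longer available, because the weights of the prevailing input may depend on work that is still in the queue. Instead we use weak type inequalities. That these can exclude a singular part is an idea of De Philippis and Rindler \cite{dr}, who apply it to differential operators.

Write $[f]=\sup_{\lambda>0}\lambda\Leb\{|f|>\lambda\}$. For a bounded function $T$, a finite signed measure $\mu$ on $\R$ and $\varepsilon>0$, let $T^\varepsilon\mu$ be the function with Fourier transform $i\operatorname{sgn}(\alpha)e^{-\varepsilon|\alpha|}T(\alpha)\hat\mu(\alpha)$. We use three known facts, in which $C$ is an absolute constant.
\begin{itemize}
\item[(F1)] If $T$ is continuously differentiable, then
\[
[T^\varepsilon\mu]\le C\|T\|_\infty^{1/4}\big(\|T\|_\infty+\|\alpha T'(\alpha)\|_\infty\big)^{3/4}\|\mu\|.
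\]
This follows from H\"ormander's multiplier theorem \cite{hormander} in its fractional form (see \cite{grafakos}): the weak $(1,1)$ norm of a multiplier on $\R$ is at most a constant times the supremum of the Sobolev $H^{3/4}$ norms of its rescaled dyadic pieces. Apply it to the Poisson integral of $\mu$, and use $\|f\|_{H^{3/4}}\le\|f\|_2^{1/4}\|f\|_{H^1}^{3/4}$.
\item[(F2)] $[f_1+\cdots+f_n]\le C\log(n+1)\sum_j[f_j]$ (Stein and Weiss \cite{sw}).
\item[(F3)] If $m$ is a finite positive measure with singular part $m^s$, then its conjugate Poisson integral $1^\varepsilon m$ converges almost everywhere, as $\varepsilon\to0$, to its Hilbert transform $\mathcal Hm$, and $\lambda\Leb\{|\mathcal Hm|>\lambda\}\to\frac2\pi\|m^s\|$ as $\lambda\to\infty$ (see \cite{psz} for this result and its history).
\end{itemize}

\begin{Lemma}\label{singular}
Let $T_*$ and $T_b$, $b\in\Q$, be continuously differentiable functions on $\R$, each satisfying $|T(\alpha)|+|\alpha T'(\alpha)|\le C_0$, with $|T_b-T_{b'}|\le C_0\|b-b'\|$. For every $\delta>0$ there is $C_\delta<\infty$ with the following property. Let $z:[u,v]\to\R$ and $b:[u,v]\to\Q$ be measurable, let $m$ be the image of Lebesgue measure under $z$, let $a\in\Q$ and let $\mu$ be a finite signed measure. If
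\begin{equation}\label{inL2}
\hat m(\alpha)-\int_u^v(T_{b(s)}-T_a)(\alpha)e^{i\alpha z(s)}ds-T_*(\alpha)\hat\mu(\alpha)
\end{equation}
is square integrable, then
\begin{equation}\label{sbound}
\|m^s\|\le\delta(v-u)+C_\delta\Big(\int_u^v\|b(s)-a\|^{1/4}ds+\|\mu\|\Big).
\end{equation}
\end{Lemma}

\proof
In this proof $C$ depends only on $C_0$ and $\Q$. Partition $\Q$ into its $2^{jK}$ dyadic subcubes of generation $j$, and let $b_j(s)$ be the center of the one containing $b(s)$. For an integer $n\ge1$,
\[
T_{b(s)}-T_a=(T_{b_n(s)}-T_a)+\sum_{j>n}(T_{b_j(s)}-T_{b_{j-1}(s)}),
\]
uniformly in $\alpha$ and $s$. Insert this in (\ref{inL2}), which is the transform of some $h\in L^2$. Multiplying by $i\operatorname{sgn}(\alpha)e^{-\varepsilon|\alpha|}$ and inverting gives
\[
1^\varepsilon m-1^\varepsilon h=T_*^\varepsilon\mu+\sum_{j\ge n}f_j ,
\]
where the series converges uniformly. Splitting $[u,v]$ according to the value of $b_j(s)$ writes $f_j$ as a sum of at most $2^{jK}$ terms of the form $T^\varepsilon m'$, where the measures $m'$ are positive and add up to $m$. By (F1) and (F2),
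\begin{align*}
[f_j]&\le Cj2^{-j/4}(v-u),\qquad j>n,\\
[f_n]&\le Cn\Big(2^{-n/4}(v-u)+\int_u^v\|b(s)-a\|^{1/4}ds\Big),
\end{align*}
and $[T_*^\varepsilon\mu]\le C\|\mu\|$. A union bound with thresholds proportional to $j^{-2}$ now yields
\[
[1^\varepsilon m-1^\varepsilon h]\le C\|\mu\|+C(v-u)\sum_{j\ge n}j^32^{-j/4}+Cn^3\int_u^v\|b(s)-a\|^{1/4}ds.
\]
As $\varepsilon\to0$, $1^\varepsilon h\to\mathcal Hh$ in $L^2$, hence almost everywhere along a sequence. By Fatou's lemma the same bound holds for $[\mathcal Hm-\mathcal Hh]$. Since $\mathcal Hh\in L^2$, we have $\lambda\Leb\{|\mathcal Hh|>\lambda\}\to0$ as $\lambda\to\infty$. So (F3) gives $\|m^s\|\le\pi[\mathcal Hm-\mathcal Hh]$, and it remains to take $n$ large.\qed

\medskip
Let $\psi_0$ be the exponent of the process obtained from $X$ by deleting its jumps of norm greater than one. It is smooth, and $\psi-\psi_0$ is bounded. Put
\[
\Psi(\alpha)=1+|\alpha|+|\alpha|\sup_{b\in\Q}\|\nabla\psi_0(\alpha b)\|,
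\]
and call a pair $(a,c)\in\Q\times\R$ {\em regular} if
\begin{equation}\label{regular}
\inf_\alpha\frac{|1-\psi(\alpha a)-ic\alpha|}{\Psi(\alpha)}>0 .
\end{equation}

\begin{Theorem}\label{general}
Assume that
\begin{equation}\label{HQ}
\int_\R\frac{\sup_{b\in\Q}(1-\re\psi(\alpha b))}{\Psi(\alpha)^2}\,d\alpha<\infty .
\end{equation}
Then for every predictable $\Q$-valued $I$ and every regulator $Y$, the process {\rm(\ref{Z})} has a local time on the set of $t$ for which $(I(t),Y'(t))$ is regular.
\end{Theorem}

\proof
Moving the contribution of the large jumps of $X$ into $Y$ leaves $Y'$ unchanged almost everywhere and preserves (\ref{regular}) and (\ref{HQ}). So we may assume that $\psi=\psi_0$.

For rational $u<v$, let $m$ be the occupation measure of $Z$ over $(u,v]$. Let $\kappa$ be the image of $dY^c$ on $(u,v]$ under $Z$ plus, for each jump time $s\in(u,v]$ of $Y$, Lebesgue measure on the segment from $Z(s)-\Delta Y(s)$ to $Z(s)$, taken with the sign of the jump. The increment over $(u,v]$ of the second line of (\ref{M}) is then $i\alpha\hat\kappa(\alpha)$. By (\ref{expmart}) and Lemma~\ref{KW},
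\[
F(\alpha):=\int_u^v\psi(\alpha I(s))e^{i\alpha Z(s)}ds+i\alpha\hat\kappa(\alpha)=M(v)-M(u)+e^{i\alpha Z(v)}-e^{i\alpha Z(u)}
\]
has a second moment at most a constant times the numerator in (\ref{HQ}). Hence a.s. $F/\Psi\in L^2$ for all rational $u<v$. Fix such a path.

Suppose that for some null set $N$, the set $G$ of times at which $Z(t)\in N$ and $(I(t),Y'(t))$ is regular has positive measure. By Lebesgue's differentiation theorem there is $t_0\in G$ with the following properties, where $a=I(t_0)$, $c=Y'(t_0)$, and rational intervals $(u,v]\ni t_0$ shrink to $t_0$. The measure of $(u,v]\setminus G$, the integral $\int_u^v\|I(s)-a\|^{1/4}ds$ and the variation of $Y(s)-cs$ over $(u,v]$ are all $o(v-u)$. This variation bounds $\|\mu\|$, where $\mu=\kappa-cm$.

Let $q(\alpha)=1-\psi(\alpha a)-ic\alpha$, $T_b(\alpha)=\psi(\alpha b)/q(\alpha)$ and $T_*(\alpha)=i\alpha/q(\alpha)$. The functions $\psi(\alpha b)$, $\alpha\frac{d}{d\alpha}\psi(\alpha b)$, $\nabla_b\psi(\alpha b)$ and $\alpha q'(\alpha)$ are bounded by a constant times $\Psi(\alpha)$, uniformly in $b$. Together with (\ref{regular}), this verifies the assumptions of Lemma~\ref{singular} on $T_b$ and $T_*$. With $z=Z$ and $b=I$, the expression (\ref{inL2}) equals $(\hat m-F)/q$, which is in $L^2$. As $\delta$ is arbitrary, (\ref{sbound}) gives $\|m^s\|=o(v-u)$. But $\|m^s\|\ge m(N)\ge\Leb(G\cap(u,v])$, a contradiction.\qed

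\section{A consequence for input with no negative jumps}\label{sec:positive}

Assume that the $X_k$ have no negative jumps, and let $\varphi(\beta)=\log Ee^{-\beta^TX(1)}$ for $\beta\in\R_+^K$. If $X$ has bounded variation, then so does $Z$. Its occupation measure is then absolutely continuous on $\{Z'\ne0\}$ and singular on $\{Z'=0\}$, as for any such function. In the remaining case, with $e_k$ the unit vectors, put
\[
\Gamma=\Big\{a\in\R_+^K:\ \liminf_{\theta\to\infty}\frac{\varphi(\theta a)}{\sum_{k}\varphi(\theta e_k)}>0\Big\}.
\]

\begin{Theorem}\label{positive}
Assume that $X$ has unbounded variation and that no $X_k$ has negative jumps.
\begin{itemize}
\item[\rm(a)] For every bounded predictable $I$ and every regulator $Y$, the process {\rm(\ref{Z})} has a local time on $\{t:I(t)\in\Gamma\cup(-\Gamma)\}$.
\item[\rm(b)] If $a\in\R_+^K\setminus\Gamma$, there are $k$ and a predictable $I$ with values in $\{a,e_k\}$ for which, with $Y=0$, the process {\rm(\ref{Z})} does not have a local time on $\{t:I(t)=a\}$.
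\end{itemize}
\end{Theorem}

\proof
Let $\Sigma$ be the Gaussian covariance matrix of $X$ and let $\nu$ be its L\'evy measure restricted to $\{\|x\|\le1\}$. With $g(y)=y^2/(1+y)$, define for $a\in\R_+^K$ and $\theta\ge1$
\[
G_a(\theta)=\theta^2a^T\Sigma a+\int g(\theta a^Tx)\,\nu(dx),\qquad G=\sum_kG_{e_k},\qquad\Phi(\theta)=\frac{G(\theta)}\theta .
\]
The function $\Phi$ is positive and increasing, and it tends to infinity because $X$ has unbounded variation.

On $y\ge0$, both $e^{-y}-1+y$ and $(1-\cos y)+(y-\sin y)$ lie between two positive multiples of $g(y)$. The two brackets are nonnegative, and they give, up to sign, the jump contributions to the real and imaginary parts of $\psi_0$. So the L\'evy--Khintchine formula yields an absolute constant $C$ with
\begin{equation}\label{two}
C^{-1}G_a(\theta)-O(\theta)\ \le\ \varphi(\theta a),\ |\psi(\theta a)|\ \le\ CG_a(\theta)+O(\theta).
\end{equation}
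Since $\theta=o(G(\theta))$, we see that $a\in\Gamma$ if and only if $\liminf_{\theta\to\infty}G_a(\theta)/G(\theta)>0$.

Let $\Q$ contain the values of $I$. Uniformly in $b\in\Q$ and $\theta\ge1$, with constants depending on $X$ and $\Q$,
\begin{align*}
\theta\|\nabla\psi_0(\theta b)\|&\le C_1\Big(\theta+\theta^2\tr\Sigma+\int\theta\|x\|\min(1,\theta\|x\|)\,\nu(dx)\Big)\le C_2G(\theta),\\
1-\re\psi(\theta b)&\le C_1\Big(1+\theta^2\tr\Sigma+\int\min(1,\theta^2\|x\|^2)\,\nu(dx)\Big)\le C_2\big(1+\theta^2\Phi'(\theta)\big),
\end{align*}
where we used $\Phi'(\theta)=\tr\Sigma+\sum_k\int x_k^2(1+\theta x_k)^{-2}\nu(dx)$. By the first line, $\Psi/G$ is bounded on $[1,\infty)$. It is also bounded away from zero there, by (\ref{two}) and $\Psi(\theta)\ge\theta+|\psi_0(\theta e_k)|$. The integrand in (\ref{HQ}) is even, so the second line and
\[
\int_1^\infty\frac{1+\theta^2\Phi'(\theta)}{\theta^2\Phi(\theta)^2}\,d\theta\le\frac1{\Phi(1)^2}+\frac1{\Phi(1)}
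\]
prove (\ref{HQ}). If $a\in\Gamma$, then by (\ref{two}) the pairs $(\pm a,c)$ are regular for every $c$, and (a) follows from Theorem~\ref{general}.

If $a\notin\Gamma$, then (\ref{two}) shows that $|\psi(\theta e_k)|/|1-\psi(\theta a)|$ is unbounded for some $k$. Lemma~\ref{trap}, applied to $a^TX$ and $X_k$, gives (b).\qed

\medskip
The proof shows that $\Gamma$ contains every $a\in\R_+^K$ with $a^T\Sigma a>0$ and, when $\Sigma=0$, every vector with positive coordinates. For $K=1$ we get $\Gamma=(0,\infty)$, which is the statement made in the introduction.

In particular, Theorem~\ref{positive} applies to the reflected L\'evy-type process of Section~4 of \cite{kb}, with any secondary input, release rule or upper barrier that can be absorbed in $Y$. Suppose that $I$ stays in $\Gamma$ and that $Z$ is stationary with distribution $\pi$. Then $\pi(N)=E\int_0^11_N(Z(t))\,dt=0$ for every null set $N$, so $\pi$ has a density. For constant $I$ and plain reflection this can be read from the generalized Pollaczek--Khinchine formula. Here it holds although no formula for $\pi$ is available.

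\end{document}
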